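# On the completeness of isometry as a constraint on normalized networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalization never decreases the isometry of a Gram matrix, the ratio of the geometric to the arithmetic mean of its eigenvalues. We ask whether it enforces anything else, and prove that it does not. In a linear network of width $d\ge4$ with orthogonal weights and batch normalization, a batch of rank $d$ can be mapped exactly to every Gram matrix with the same range and larger isometry. If log-isometry increases by $\delta$ and both condition numbers are at most $\kappa$, the worst-case depth is $\Theta(\log^2\kappa/\delta)$, independently of the width. Consequently, every continuous scale-invariant spectral quantity that layer normalization never decreases is a function of isometry. We also show that such networks can put a fraction $1-\text{isometry}$ of the variance in one direction, and asymptotically no more. For well-conditioned inputs this takes $\Theta(\log\log d)$ layers. When the width exceeds the rank of the batch, the isometry constraint disappears, and we find the exact rate at which isometry can be lost.

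## 1 Introduction

Normalization layers (Ioffe and Szegedy, 2015; Ba et al., 2016) are credited with keeping the representations of deep networks from collapsing. Most theory behind this view assumes random weights (Daneshmand et al., 2020, 2021), and so applies only at initialization.

Joudaki, Daneshmand and Bach (2023) found a guarantee that needs no randomness. They defined the *isometry* of an $n\times n$ Gram matrix,
$$\mathcal I(G)=\frac{\det(G)^{1/n}}{\frac1n\operatorname{tr}G},$$
and proved that normalizing the underlying vectors never decreases it. With orthogonal weights and batch normalization, isometry is therefore monotone in depth, however the weights were trained (Meterez et al., 2023).

Isometry is only one number. One might expect further guarantees of this kind, involving other notions of rank or limiting the motion of eigenvectors. We therefore ask the converse question: *which representations can normalization produce, among those that isometry allows?*

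**Contributions.** We show that it can produce all of them, exactly, at a depth that does not depend on the width and is optimal in the worst case (Theorem 1). This characterizes isometry as the only spectral monotone of layer normalization (Corollary 2).

We then determine how much protection against rank collapse isometry gives (Theorem 3). For example, a Gaussian batch of size $2d$ has stable rank above $d/3$. Suitable orthogonal weights bring it below $4$ in $\Theta(\log\log d)$ layers, although no layer decreases isometry.

Finally, we extend the isometry inequality to batches of rank $r<d$, with the sharp factor $(r/d)^{1-1/r}$. In this regime every Gram matrix with the correct range is reachable (Theorem 4).

## 2 Related works

The closest works are Joudaki et al. (2023) and Meterez et al. (2023). The latter study the network we use. They observe that perfect isometry is reachable in one layer, and prove that Haar-distributed weights approach it exponentially fast. Soleymani et al. (2026) choose orthogonal weights that raise isometry in order to prove lower bounds on Lipschitz constants. These works concern motion towards the identity matrix. We are not aware of an earlier description of the whole reachable set.

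For i.i.d. weights, Daneshmand et al. (2020) prove that batch normalization maintains a rank of order at least $\sqrt d$. They also give an adversarial initialization that defeats this effect. In our collapse construction every weight matrix is orthogonal, so the collapse is caused by normalization itself.

In numerical linear algebra, $1/\mathcal I$ is known as the $\omega$-condition number (Dennis and Wolkowicz, 1993; see also Kaporin, 1994). Scaling to unit diagonal is known to minimize it over diagonal scalings (see Jung et al., 2023). The same scaling can be far from optimal for the usual condition number, but at most squares it (Jambulapati et al., 2020). Corollary 2 gives a uniqueness property of $\omega$.

Two ideas from thermodynamics guided this work. One is that entropy is characterized by which states are accessible from which (Lieb and Yngvason, 1999). The other is that $L$ small equilibration steps dissipate about $(\text{length})^2/L$ (Nulton et al., 1985). We use no results from these papers.

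## 3 Preliminaries

**Notation.** We write $\tau y$ for the mean of the entries of a vector, and $\tau A$ for the normalized trace of a matrix. Functions and products of vectors are entrywise, and $\operatorname{osc}(y)=\max_i y_i-\min_i y_i$. The condition number is $\kappa(G)$, and the *isometry gap* is $\phi(G)=-\log\mathcal I(G)$. Constants are absolute unless stated otherwise.

**Normalization layers.** A batch is a matrix $X\in\mathbb R^{d\times n}$ whose columns are samples. Up to a constant factor, batch normalization $\mathrm{Bn}$ rescales each row to unit length, and layer normalization rescales each column. As in Joudaki et al. (2023), centering is treated separately and there are no trainable gains.

**MLP setup.** We study
$$X^{\ell+1}=\mathrm{Bn}(W^\ell X^\ell),\qquad W^\ell\in O(d),\tag{1}$$
where $W^\ell X^\ell$ must have no zero row. A centered input stays centered, so (1) also covers batch normalization with centering on such inputs.

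**Gram matrices and reachability.** The row space of $X^\ell$ does not change with $\ell$. Let $r\le d$ be its dimension. In orthonormal coordinates on this space, $X^\ell$ is $d\times r$, and its Gram matrix $G^\ell=(X^\ell)^\top X^\ell$ is positive definite of size $r$. All Gram matrices below are understood in this way. A generic batch with $n\ge d$ has $r=d$, and then $\mathcal I(X^\top X)=\mathcal I(XX^\top)$.

A Gram matrix determines $X$ up to a left orthogonal factor, which the next weight can absorb. The following definition therefore depends only on Gram matrices.

**Definition.** Write $G\to H$ if one layer of (1) can map $G$ to a positive multiple of $H$. Let $L(G,H)\in\{0,1,\dots,\infty\}$ be the least number of layers needed to do so.

The function $L$ satisfies the triangle inequality. Multiplying $X$ on the right by an orthogonal matrix shows that
$$L(UGU^\top,UHU^\top)=L(G,H),\qquad U\in O(r).\tag{2}$$

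## 4 Isometry is the only constraint

**Theorem 1.** *Let $r=d\ge4$. Let $G,H$ be positive definite and not proportional, with condition numbers at most $\kappa$, and put $\delta=\log(\mathcal I(H)/\mathcal I(G))$.*

*(i) If $\delta\le0$, then $L(G,H)=\infty$.*

*(ii) If $\delta>0$, then, for an absolute constant $C$,*
$$L(G,H)\le C\,\frac{\log^2\kappa}{\delta}.$$

*(iii) For all $d\ge4$, $\kappa>1$ and $0<\delta\le\frac12\log\cosh(\frac12\log\kappa)$, some such pair has $L(G,H)\ge\log^2\kappa/(50\delta)$.*

Every pair satisfies $\delta\le\min(\log\kappa,\log^2\kappa)$, so (iii) covers the possible range of $\delta$ up to a constant factor. Part (i) is the known monotonicity with its equality case. The main statement is (ii), which is proved in the appendix.

**Geometric interpretation.** Rescale the batch to have unit volume. A layer chooses $d$ orthogonal axes and stretches along them, keeping the volume and minimizing the trace. Each move thus ends tangent to a level set of isometry, and a move of length $t$ uses up about $t^2$ of the gap. This suggests that $L$ moves can cover distance $K$ at cost $K^2/L$. The work lies in landing exactly on the target, eigenvectors included, with no loss in $d$.

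**Proof of (i) and (iii).** Normalize all Gram matrices to have trace $d$. Let $w$ be the vector of squared row norms of $Y=W^\ell X^\ell$. Then $\tau w=1$ and $G^{\ell+1}=Y^\top\operatorname{diag}(w)^{-1}Y$, so
$$\delta_\ell:=\phi(G^\ell)-\phi(G^{\ell+1})=-\tau\log w\ge0.$$
Equality forces $w=\mathbf 1$ and $G^{\ell+1}=G^\ell$. This proves (i).

Let $\Delta(G)$ be the leading principal minor of order $k=\lfloor d/2\rfloor$. By Cauchy–Binet, $\Delta(G^{\ell+1})\ge\Delta(G^\ell)\prod_i\min(1,1/w_i)$. Pinsker's inequality, applied to the uniform distribution and $w/d$, gives
$$\tau(\log w)_+\le\tau(w-1)_+\le\sqrt{\delta_\ell/2}.$$
Summing over $L$ layers and using Cauchy–Schwarz,
$$\frac1d\log\frac{\Delta(G)}{\Delta(H)}\le\sqrt{L\delta/2}.\tag{3}$$

Let $z$ have its first $k$ entries equal to $1$, its last $k$ equal to $-1$, and the remaining entry, if any, equal to $0$. Put $\rho=\frac12\log\kappa$ and $G\propto\operatorname{diag}(e^{\rho z})$. Since $k/d\ge2/5$, we have $\phi(G)\ge\frac45\log\cosh\rho>\delta$. Choose $\rho'\in(0,\rho)$ so that $H\propto\operatorname{diag}(e^{-\rho'z})$ has gap $\phi(G)-\delta$. As $\delta\le\rho/2$, the left side of (3) is $\frac kd(\rho+\rho'-\delta)\ge\rho/5$. This proves (iii). ∎

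### 4.1 Implications for layer normalization

Layer normalization replaces a Gram matrix $G$ by $\tilde G$, where $\tilde G_{ij}=G_{ij}/\sqrt{G_{ii}G_{jj}}$. The next statement concerns this single operation and makes no assumption on the architecture.

**Corollary 2.** *Let $n\ge4$. Let $F$ be a real function on positive definite $n\times n$ matrices that is scale-invariant and depends only on the spectrum. Suppose $F(\tilde G)\ge F(G)$ for all $G$. Then*
$$\mathcal I(G)<\mathcal I(H)\implies F(G)\le F(H).$$
*If $F$ is continuous, it is a nondecreasing function of $\mathcal I$.*

**Proof.** For square $X$, the matrices $X^\top X$ and $A=WXX^\top W^\top$ have the same spectrum, and $\mathrm{Bn}(WX)\mathrm{Bn}(WX)^\top=\tilde A$. Hence $F$ is nondecreasing along (1) at width $n$, and Theorem 1(ii) gives the implication.

Suppose $F$ is continuous and $\mathcal I(G)=\mathcal I(H)<1$. For $0<\epsilon<1$, Jensen's inequality gives $\phi(H^{1-\epsilon})\le(1-\epsilon)\phi(H)$, so $F(G)\le F(H^{1-\epsilon})$. Letting $\epsilon\to0$ and exchanging $G$ and $H$ gives $F(G)=F(H)$. If $\mathcal I(G)=\mathcal I(H)=1$, both matrices are scalar. ∎

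Thus no continuous scale-invariant notion of effective rank is always improved by layer normalization, unless it is a function of isometry.

## 5 Isometry and rank collapse

Let $\pi(G)=\lambda_{\max}(G)/\operatorname{tr}G$ be the share of variance in the top direction. Its reciprocal is the stable rank of the batch. The next theorem identifies $1-\mathcal I(G)$ as the largest share the network can produce.

**Theorem 3.** *Fix $\kappa>1$ and $\alpha\in(0,1)$. There is $C=C(\kappa,\alpha)$ such that the following hold whenever $r=d\ge C$ and $\kappa(G)\le\kappa$.*

*(i) Some $H$ with $\pi(H)\ge1-\mathcal I(G)-\alpha$ has $L(G,H)\le4\log_2\log d+C$.*

*(ii) Every $H$ with $L(G,H)<\infty$ has $\pi(H)\le1-\mathcal I(G)+O(\log d/d)$.*

*(iii) Every $H$ with $\pi(H)\ge\alpha$ has $L(G,H)\ge\log_2\log d-C$.*

For a standard Gaussian $d\times2d$ batch, the Marchenko–Pastur law and the convergence of extreme eigenvalues (Bai and Yin, 1993) give $\mathcal I(G)\to2/e$ and a bounded condition number. The smallest reachable stable rank therefore tends to $e/(e-2)\approx3.78$.

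Theorem 1 alone gives depth $O(\log^2d)$ in (i). The faster construction, in Section A.5, repeatedly squares small eigenvalues and then uses them to inflate one large eigenvalue.

**Proof of (ii) and (iii).** Let $\operatorname{tr}H=d$ and $\pi=\pi(H)$. Applying AM–GM to the lower $d-1$ eigenvalues,
$$\mathcal I(G)\le\mathcal I(H)\le(\pi d)^{1/d}\Big(\frac{(1-\pi)d}{d-1}\Big)^{1-1/d}\le(ed)^{1/d}\Big(1-\pi+\frac1d\Big).$$
This gives (ii).

The squared row norms of $W^\ell X^\ell$ lie between the extreme eigenvalues of $G^\ell$. Hence $\kappa(G^{\ell+1})\le\kappa(G^\ell)^2$. If $H$ is reached in $L$ layers, then $\kappa^{2^L}\ge\kappa(H)\ge\pi(H)d$, which gives (iii). ∎

## 6 Isometry in wide networks

When $r<d$, the covariance $XX^\top$ is singular, and the isometry inequality for batch normalization reads $0\ge0$. The isometry of the $r\times r$ Gram matrix is still meaningful.

**Theorem 4.** *Let $2\le r<d$, and let $G,H$ be positive definite of size $r$ and trace $d$.*

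*(i) If $G\to H$, then $\mathcal I(H)\ge(r/d)^{1-1/r}\,\mathcal I(G)$. The factor is best possible.*

*(ii) For every $G$ and $L$, the infimum of the isometry after $L$ layers lies between $(r/d)^{L(1-1/r)}\mathcal I(G)$ and $r^{1/r}$ times this number.*

*(iii) Every $H$ is reachable from every $G$, with*
$$L(G,H)\le1+\frac{\log\max\{\lambda_{\max}(H^{-1}G),\ d/(d-r)\}}{\log(d/r)}.$$

Since $r^{1/r}<1.45$, part (ii) determines the worst-case isometry within that factor for every input and depth. By (iii), a single spare neuron is enough to remove every nonconstant monotone of $G$.

**Proof of the inequality in (i).** Write $G=\sum_{i=1}^dw_iu_iu_i^\top$ and $H=\sum_{i=1}^du_iu_i^\top$, with unit vectors $u_i$, weights $w_1\ge\dots\ge w_d>0$, and $\sum_i w_i=d$. Put $H_m=\sum_{i\le m}u_iu_i^\top$. If $H_m$ is invertible, then $\|H_m\|\le m$ gives
$$\frac{\det H}{\det H_m}\ge1+\operatorname{tr}\big(H_m^{-1}(H-H_m)\big)\ge1+\frac{d-m}m.$$
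So $\det H_m\le\frac md\det H$ for every $m$.

Expand $\det G$ by Cauchy–Binet, and group the $r$-subsets by their largest index. With $w_{d+1}=0$ and $P=w_1\cdots w_{r-1}$,
$$\begin{aligned}
\det G&\le P\sum_{m\ge r}w_m(\det H_m-\det H_{m-1})=P\sum_{m\ge r}(w_m-w_{m+1})\det H_m\\
&\le\frac{P\det H}d\Big(rw_r+\sum_{m>r}w_m\Big)\le\frac rd\det H\cdot P\sum_{m\ge r}w_m\le\Big(\frac dr\Big)^{r-1}\det H.
\end{aligned}$$
The last step is AM–GM for $r$ numbers with sum $d$. ∎

The remaining claims are proved in Section A.6.

## 7 Discussion

**Typical and worst-case weights.** Haar-distributed weights drive (1) to perfect isometry (Meterez et al., 2023). Our results show how much of this behavior holds for all orthogonal weights. At $r=d$ it is exactly the monotonicity of $\mathcal I$. At $r<d$, only the row space is preserved at unbounded depth. Any stronger depth-independent guarantee for trained networks of this form must use a property of training.

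**Two statistics per layer suffice.** Each layer in the proof of Theorem 1(ii) uses only two distinct normalization factors. The bound therefore also holds when the neurons form two groups, of sizes $\lceil d/2\rceil$ and $\lfloor d/2\rfloor$, with one variance per group.

**Limitations.** The activations in (1) are linear, and our weights depend on the batch. Theorem 1 is sharp over the class of pairs with given $\kappa$ and $\delta$, but Theorem 3 shows that particular pairs can be much easier. We leave open the depth for each individual pair, and the leading constant in Theorem 3.

## References

- J. L. Ba, J. R. Kiros, G. E. Hinton. Layer normalization. arXiv:1607.06450, 2016.
- Z. D. Bai, Y. Q. Yin. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.* 21, 1993.
- H. Daneshmand, J. Kohler, F. Bach, T. Hofmann, A. Lucchi. Batch normalization provably avoids rank collapse for randomly initialised deep networks. arXiv:2003.01652, 2020.
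- H. Daneshmand, A. Joudaki, F. Bach. Batch normalization orthogonalizes representations in deep random networks. arXiv:2106.03970, 2021.
- J. E. Dennis, H. Wolkowicz. Sizing and least-change secant methods. *SIAM J. Numer. Anal.* 30, 1993.
- C. K. Fong. Norm estimates related to self-commutators. *Linear Algebra Appl.* 74, 1986.
- P. R. Halmos. Two subspaces. *Trans. Amer. Math. Soc.* 144, 1969.
- A. Horn. Doubly stochastic matrices and the diagonal of a rotation matrix. *Amer. J. Math.* 76, 1954.
- S. Ioffe, C. Szegedy. Batch normalization: accelerating deep network training by reducing internal covariate shift. ICML, 2015.
- A. Jambulapati, J. Li, C. Musco, A. Sidford, K. Tian. Fast and near-optimal diagonal preconditioning. arXiv:2008.01722, 2020.
- A. Joudaki, H. Daneshmand, F. Bach. On the impact of activation and normalization in obtaining isometric embeddings at initialization. arXiv:2305.18399, 2023.
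- W. L. Jung, D. Torregrosa-Belén, H. Wolkowicz. The ω-condition number: applications to optimal preconditioning and low rank generalized Jacobian updating. arXiv:2308.13195, 2023.
- I. E. Kaporin. New convergence results and preconditioning strategies for the conjugate gradient method. *Numer. Linear Algebra Appl.* 1, 1994.
- E. H. Lieb, J. Yngvason. The physics and mathematics of the second law of thermodynamics. *Phys. Rep.* 310, 1999.
- A. Meterez, A. Joudaki, F. Orabona, A. Immer, G. Rätsch, H. Daneshmand. Towards training without depth limits: batch normalization without gradient explosion. arXiv:2310.02012, 2023.
- J. Nulton, P. Salamon, B. Andresen, Q. Anmin. Quasistatic processes as step equilibrations. *J. Chem. Phys.* 83, 1985.
- A. Soleymani, R. Hosseinpourkhoshkbari, H. Daneshmand, P. Jaillet. On Lipschitz explosion in deep neural networks with normalization: consequences for optimization and adversarial robustness. arXiv:2611.08775, 2026.

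## Appendix outline

- Section A.1 collects properties of the isometry gap.
- Section A.2 constructs single layers from reflections.
- Section A.3 uses them to control the spectrum.
- Section A.4 controls the eigenvectors and proves Theorem 1(ii).
- Sections A.5 and A.6 complete Theorems 3 and 4.

We use two classical results.

**Schur–Horn theorem** (Horn, 1954). Every vector majorized by the spectrum of a real symmetric matrix is its diagonal in some orthonormal basis. In particular, the diagonal can be made constant. It follows that a positive semidefinite matrix can be written as $\sum_i\omega_iu_iu_i^\top$ with unit vectors $u_i$ whenever its spectrum majorizes the positive weights $\omega$, after padding with zeros.

**Jordan's lemma** (see Halmos, 1969). For any two orthogonal projections, $\mathbb R^d$ is an orthogonal sum of common invariant lines and planes, with both projections of rank one on each plane.

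## A Proofs

In Sections A.1–A.5, $r=d\ge4$.

### A.1 Basic properties of the isometry gap

A matrix with eigenvalues $e^{y_i}$ has *log-spectrum* $y$ and gap
$$\phi(y)=\log\tau e^y-\tau y.$$
Write $L(q,p)\le m$ if some matrix of log-spectrum $q$ reaches some matrix of log-spectrum $p$ within $m$ layers. By (2), either one of the two matrices may be prescribed, so such bounds can be concatenated.

Let $k=\lfloor d/2\rfloor$, $T=\{1,\dots,k\}$, $B=\{d-k+1,\dots,d\}$ and $z=\mathbf 1_T-\mathbf 1_B$. For odd $d$, let $o=k+1$ be the remaining index and $\mathbf e$ its basis vector. For even $d$, put $\mathbf e=0$ and ignore all conditions on the index $o$. Define
$$\eta=\tau\mathbf e\le\tfrac15,\qquad\psi(t)=\phi\big(t(z+\mathbf e)\big)=\log(\cosh t+\eta\sinh t)-\eta t.$$

Call $y$ *split* if $\min_Ty\ge\max_By$ and, for odd $d$, $y_o$ lies between these two numbers. Split vectors form a convex cone containing all nonincreasing vectors. Put
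$$\lambda=e^y/\tau e^y,\qquad\phi'_y(u)=\tau((\lambda-1)u),\qquad s(y)=\phi'_y(z).$$

**Lemma A.1.**

*(a) For all $y,u$, we have $0\le\phi(y+u)-\phi(y)-\phi'_y(u)\le\operatorname{osc}(u)^2/8$. In particular $\phi$ is convex. Also $\phi(u)\le\min\{\operatorname{osc}(u),\operatorname{osc}(u)^2/8\}$.*

*(b) If $y$ is split and $s=s(y)$, then*
$$0\le s\le1,\qquad|\phi'_y(u)|\le s\operatorname{osc}(u),\qquad|\phi'_y(\mathbf e)|\le\eta s,\qquad\phi(y)\le s\operatorname{osc}(y).$$

*(c) If $w\in\{0,\pm1\}^d$ has at least $d/7$ entries of each sign, then $\phi(\rho w)\ge c_1\min(|\rho|,\rho^2)$ for all real $\rho$, with $c_1>0$ absolute.*

**Proof.** (a) The second derivative of $\phi$ in direction $u$ is the variance of $u$ under a probability vector, so it lies in $[0,\operatorname{osc}(u)^2/4]$. Also $\phi(u)\le\max u-\tau u$.

(b) Let $m=\lambda_o$ for odd $d$. For even $d$, let $m$ be any number separating the values of $\lambda$ on $T$ from those on $B$. Then $s=\tau(\lambda z)=\tau|\lambda-m|$, which lies in $[0,1]$. The second bound follows from
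$$\phi'_y(u)=\tau\big((\lambda-m)(u-\tau u)\big).$$
Next, $|\phi'_y(\mathbf e)|=\eta|m-1|\le\eta s$. Finally, (a) with $u=-y$ gives $\phi(y)\le\phi'_y(y)$.

(c) The convex function $\rho\mapsto\phi(\rho w)$ vanishes with its derivative at $0$. For $|\rho|\le1$, its second derivative is the variance of a variable taking each of the values $\pm1$ with probability at least $e^{-2}/7$. This gives the quadratic bound on $[-1,1]$, and convexity gives the linear bound outside. ∎

### A.2 Layers from reflections

We build networks backwards, from output to input.

**Lemma A.2.** *Let $H\succ0$ and $t\ne0$, and let $R$ be symmetric and orthogonal with $\tau R=\eta$. Put $G=H^{1/2}e^{tR}H^{1/2}$. Then $\phi(G)=\phi(H)+\psi(t)$ if and only if $\tau(RH)=\eta\,\tau H$. In that case $G\to H$.*

**Proof.** The equivalence follows from
$$\tau G=\cosh t\;\tau H+\sinh t\;\tau(RH),\qquad\det G=e^{d\eta t}\det H.$$
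If $\tau(RH)=\eta\,\tau H$, the compression of $H$ to each eigenspace of $R$ has mean eigenvalue $\tau H$. In each eigenspace, choose an orthonormal basis in which the compression has constant diagonal. Let $W$ have these basis vectors as rows.

All rows of $WH^{1/2}$ have the same length. The batch $X=e^{tR/2}H^{1/2}$ has Gram matrix $G$, and each row of $WX$ is $e^{\pm t/2}$ times the corresponding row of $WH^{1/2}$. Thus $\mathrm{Bn}(WX)\propto WH^{1/2}$. ∎

Let $M$ be a perfect matching between $T$ and $B$. For a pair $f=(i,j)\in M$ with $i\in T$, define its *center* and *radius* by
$$\mu_f(y)=\tfrac12(y_i+y_j),\qquad\rho_f(y)=\tfrac12|y_i-y_j|.$$
An *$M$-matrix of type $y$* is a symmetric block diagonal matrix whose block on $(i,j)\in M$ has eigenvalues $e^{y_i},e^{y_j}$, and whose $(o,o)$ entry is $e^{y_o}$.

Call $(y,y')$ an *$M$-step of size $t\ne0$* if:

1. $y$ and $y'$ have the same centers, and $y'_o=y_o+t$;
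2. for each $f\in M$, the numbers $\rho_f(y),\rho_f(y'),|t|$ satisfy the three triangle inequalities;
3. $\phi(y')=\phi(y)+\psi(t)$.

**Lemma A.3.** *If $(y,y')$ is an $M$-step, then every $M$-matrix $H$ of type $y$ satisfies $G\to H$ for some $M$-matrix $G$ of type $y'$.*

**Proof.** Take $R$ block diagonal, with a reflection on each pair and $R_{oo}=1$. Then $\tau R=\eta$. The block of $G=H^{1/2}e^{tR}H^{1/2}$ on $f$ has the same determinant as that of $H$. Its half-trace is
$$e^{\mu_f(y)}\big(\cosh\rho_f(y)\cosh t+\sinh\rho_f(y)\sinh t\cos\vartheta\big),$$
where the choice of reflection makes $\vartheta$ arbitrary. By condition 2, we can make this equal to $e^{\mu_f(y)}\cosh\rho_f(y')$. Then $G$ has type $y'$, and condition 3 allows us to apply Lemma A.2. ∎

### A.3 Controlling the spectrum

The key step is that four layers realize any change of spectrum that is small compared with the square root of the gap spent.

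**Lemma A.4.** *There is an absolute $c\in(0,1)$ with the following property. Let $y$ be split, and let $y'\in\mathbb R^d$ satisfy*
$$\gamma:=\phi(y')-\phi(y)>0,\qquad\operatorname{osc}(y'-y)\le c\sqrt\gamma.$$
*For every matching $M$ there is a matching $M'$ such that two $M$-steps followed by two $M'$-steps join $y$ to $y'$, up to an additive constant. If $y$ and $y'$ have the same $M$-centers, we may take $M'=M$ and the constant zero.*

**Proof.** Constants in $O(\cdot)$ do not depend on $c$, which is chosen last. Put $\epsilon=c\sqrt\gamma$ and $s=s(y)$. Add a constant to $y'$ so that $v=y'-y$ sums to zero over $T\cup B$. Then $\|v\|_\infty\le\epsilon$. Put $v_o=0$ for even $d$.

By Lemma A.1, $\gamma\le s\epsilon+\epsilon^2/8$. Hence $\gamma\le2s\epsilon$, so $s>0$ and $\sqrt\gamma\le2c$. It follows that
$$\phi(y+u)-\phi(y)=\phi'_y(u)+O(s\epsilon)\qquad\text{whenever }\|u\|_\infty=O(\sqrt\gamma).\tag{4}$$

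*Step sizes.* Choose $t_1,t_2>0$ with
$$2(t_1-t_2)=v_o,\qquad2\psi(t_1)+2\psi(-t_2)=\gamma.$$
To see that this is possible, move along the ray $t_1,t_2\ge0$ defined by the first equation. Since $\psi(t)\le t^2/2$, the left side of the second equation starts at a value at most $\epsilon^2/4<\gamma$, and it tends to infinity.

We have $t_1^2+t_2^2\ge\gamma$, and Lemma A.1(c) gives $t_1,t_2=O(\sqrt\gamma)$. Thus, for small $c$,
$$t:=t_1\asymp\sqrt\gamma,\qquad t_2=t+O(\epsilon),\qquad\epsilon=O(ct).$$

*Splitting the displacement.* We use a standard rearrangement trick (compare Fong, 1986). The sums $v_i+v_j$ over pairs of $M$ lie in $[-2\epsilon,2\epsilon]$ and add to zero. Order the pairs as $(i_1,j_1),\dots,(i_k,j_k)$ so that the partial sums $S_m$ stay in this interval. This is done by always appending a term whose sign is opposite to that of the current sum, or any term if that sum is zero.

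Let $M'=\{(i_{m+1},j_m)\}$, with cyclic indices. Define $b_{j_m}=S_m$, $b_{i_{m+1}}=-S_m$ and $b_o=0$. Then
$$v=a+b+v_o\mathbf e,$$
where $a$ has zero $M$-centers, $b$ has zero $M'$-centers, $a_o=0$, and $\|a\|_\infty,\|b\|_\infty\le3\epsilon$. If $v$ has zero $M$-centers, take $b=0$ and $M'=M$ instead. The vector $z$ has zero centers for both matchings.

*The middle point.* Let $x=y+a+\theta z+2t\mathbf e$, with $|\theta|\le t/2$. By (4) and Lemma A.1(b),
$$\phi(x)-\phi(y)-2\psi(t)=s\theta+2t\phi'_y(\mathbf e)+O(s\epsilon).$$
Since $|2t\phi'_y(\mathbf e)|\le\frac25st$, this has opposite signs at $\theta=\pm t/2$ when $c$ is small. Fix $\theta$ where it vanishes.

*The other two points.* Let $(p,q,M_*,t_*)$ be either $(y,x,M,t_1)$ or $(x,y',M',-t_2)$. Note that $y'-x=b-\theta z-2t_2\mathbf e$. In both cases $p$ and $q$ have the same $M_*$-centers, and
$$q_o=p_o+2t_*,\qquad\phi(q)=\phi(p)+2\psi(t_*).$$
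Their centers are within $O(\epsilon)$ of those of $y$, and their radii are within $t/2+O(\epsilon)$ of those of $y$.

For $f=(i,j)\in M_*$, put
$$\xi_f^-=\max\Big\{\big|\rho_f(p)-|t_*|\big|,\ \big|\rho_f(q)-|t_*|\big|\Big\},\qquad\xi_f^+=\min\{\rho_f(p),\rho_f(q)\}+|t_*|.$$
We have $\xi_f^-\le\xi_f^+$ because $|\rho_f(p)-\rho_f(q)|\le2|t_*|$. For $\xi_f\in[\xi_f^-,\xi_f^+]$, define $u$ by
$$u_i=\mu_f(p)+\xi_f,\qquad u_j=\mu_f(p)-\xi_f,\qquad u_o=p_o+t_*=y_o+t+O(\epsilon).$$
Both $(p,u)$ and $(u,q)$ satisfy conditions 1 and 2 with size $t_*$. Both satisfy condition 3 if
$$E(\xi):=\phi(u)-\phi(p)-\psi(t_*)$$
vanishes.

Let $\lambda=e^y/\tau e^y$ and $g_f=(\lambda_i-\lambda_j)/d$. As $y$ is split, $g_f\ge0$ and $\sum_fg_f=s$. Since $\|u-y\|_\infty=O(t)$ and $0\le\phi(p)+\psi(t_*)-\phi(y)\le\gamma$, equation (4) gives
$$E(\xi)=\sum_fg_f\big(\xi_f-\rho_f(y)\big)+t\phi'_y(\mathbf e)+O(s\epsilon).$$

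Every pair has $\xi_f^+-\rho_f(y)\ge t/2-O(\epsilon)$. Hence, for small $c$,
$$E(\xi^+)\ge s\big(\tfrac t2-\tfrac t5-O(\epsilon)\big)>0.$$

Pairs with $\rho_f(y)\ge2t$ have $\xi_f^--\rho_f(y)\le-t/2+O(\epsilon)$. The remaining pairs have total weight $\sum g_f\le2t$, because $g_f=\tanh(\rho_f(y))(\lambda_i+\lambda_j)/d$. Using the same bound for them therefore causes an error $O(t^2)=O(s\epsilon)$. Hence, for small $c$,
$$E(\xi^-)\le-s\big(\tfrac t2-\tfrac t5-O(\epsilon)\big)<0.$$
So $E$ vanishes somewhere on the segment from $\xi^-$ to $\xi^+$. ∎

**Lemma A.5.** *Let $p,q$ be split with $0<\phi(p)<\phi(q)$. Put $\delta=\phi(q)-\phi(p)$ and $\Lambda=\operatorname{osc}(q-p)+\delta/s(p)$. Then*
$$L(q,p)=O(1+\Lambda^2/\delta).$$
*If $p$ and $q$ have the same $M$-centers, then every $M$-matrix of type $p$ is reached within this depth from an $M$-matrix of type $q$.*

**Proof.** For $\theta\in[0,1]$, let $x(\theta)=p+\theta(q-p)$. By convexity, $\phi(x(\theta))\le\phi(p)+\theta\delta$. For $\beta>0$, the vector $x(\theta)+\beta z$ is split and nonconstant. By Lemma A.1(b), its gap is strictly increasing in $\beta$, and it tends to infinity. Thus there is a unique $\beta(\theta)\ge0$ such that
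$$y(\theta)=x(\theta)+\beta(\theta)z\qquad\text{satisfies}\qquad\phi(y(\theta))=\phi(p)+\theta\delta.$$

We have $\beta(0)=\beta(1)=0$, and convexity of $\phi$ makes $\beta$ concave. Since $s(y(\theta))>0$, the implicit function theorem gives
$$\beta'(\theta)=\frac{\delta-\phi'_{y(\theta)}(q-p)}{s(y(\theta))}\ge-\operatorname{osc}(q-p).$$
By concavity, $\beta'(\theta)\le\beta'(0)\le\Lambda$. Hence $\operatorname{osc}(y(\theta_1)-y(\theta_2))\le3\Lambda|\theta_1-\theta_2|$.

Divide $[0,1]$ into $N=\lceil9\Lambda^2/(c^2\delta)\rceil$ equal intervals. Lemma A.4 applies on each, with $\gamma=\delta/N$, and Lemma A.3 turns the resulting $4N$ steps into layers. If $p$ and $q$ have the same $M$-centers, so does every $y(\theta)$, and all steps can be $M$-steps. ∎

### A.4 Controlling the eigenvectors and proof of Theorem 1(ii)

Put $K=\log\kappa$. By Lemma A.1(a), $\delta\le\phi(G)\le\min(K,K^2)$. Write $A\Rightarrow A'$ for $L(A,A')=O(K^2/\delta)$.

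*The last layer.* Take an orthonormal basis in which $H$ has constant diagonal. Let $R$ be diagonal in this basis, with entries $z+\mathbf e$, and choose $t>0$ with $\psi(t)=\delta/2$. By Lemma A.2, $H_0=H^{1/2}e^{tR}H^{1/2}$ satisfies
$$H_0\to H,\qquad\phi(H_0)=\phi(G)-\delta/2\ge\delta/2.$$
Lemma A.1(c) gives $t=O(K)$, so $\log\kappa(H_0)\le K+2t=O(K)$.

*Intermediate spectra.* Let $M=\{(i,d+1-i):i\in T\}$. Write $z=z'+z''$, where $z'$ is supported on the first $\lceil k/2\rceil$ pairs and $z''$ on the others. Each has at least $\lfloor d/4\rfloor\ge d/7$ entries of each sign.

Let $p_0$ and $p_5$ be the nonincreasing log-spectra of $H_0$ and $G$. Let $p_1,p_2,p_3,p_4$ be the positive multiples of
$$z+\mathbf e,\qquad z',\qquad z'',\qquad z+\mathbf e$$
for which $\phi(p_i)=\phi(H_0)+i\delta/10$.

All six vectors are split, and Lemma A.1(c) shows that they have oscillation $O(K)$. Since $\phi(p_i)\ge\delta/2$, Lemma A.1(b) gives $\delta/s(p_i)\le2\operatorname{osc}(p_i)$. Thus Lemma A.5 applies to each consecutive pair, with depth $O(K^2/\delta)$. In particular, there are matrices $A_1,A_4$ of log-spectra $p_1,p_4$ with
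$$G\Rightarrow A_4,\qquad A_1\Rightarrow H_0.$$
It remains to prove $A_4\Rightarrow A_1$.

*A common block structure.* Each of $A_1,A_4$ has two distinct eigenvalues, the larger with multiplicity $d-k$. Apply Jordan's lemma to their top spectral projections. Let $n_{ab}$ count the lines on which the two projections equal $a$ and $b$. Comparing ranks gives $n_{10}=n_{01}$ and $n_{11}-n_{00}=d-2k$.

Pair the lines of type $10$ with those of type $01$, and the lines of type $00$ with lines of type $11$. We then have $k$ planes on which both projections have rank one and, for odd $d$, one further line of type $11$. By (2), we may assume that $A_1$ and $A_4$ are $M$-matrices of types $p_1$ and $p_4$.

*Aligning the blocks.* The vectors $p_1,\dots,p_4$ all have zero $M$-centers. Lemma A.5 gives $M$-matrices $A_2,A_3,A_4'$ of types $p_2,p_3,p_4$ with
$$A_4'\Rightarrow A_3\Rightarrow A_2\Rightarrow A_1.$$
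Since $A_4$ and $A_4'$ have the same type, $A_4=UA_4'U^\top$ for a block diagonal orthogonal $U$. Write $U=U''U'$, where $U'$ acts only on the support of $z'$, and $U''$ only on the support of $z''$.

The matrix $A_3$ is the identity on the support of $z'$, so it commutes with $U'$. Likewise, $A_2$ commutes with $U''$. By (2),
$$A_4\ \Rightarrow\ UA_3U^\top=U''A_3U''^\top\ \Rightarrow\ U''A_2U''^\top=A_2\ \Rightarrow\ A_1.$$
Hence $G\Rightarrow H$. ∎

### A.5 Fast collapse and proof of Theorem 3(i)

Here constants may depend on $\kappa$ and $\alpha$, and $d$ is large. Put $h=\phi(G)\le\log\kappa$. If $h\le\alpha$, then $1-\mathcal I(G)\le\alpha$ and $H=G$ works. So assume $h>\alpha$.

*Grouping layers.* Given any partition of the eigenvalues, one layer can divide each group by its mean. To do this, choose $W$ so that $WXX^\top W^\top$ is block diagonal according to the partition, with constant diagonal in each block. A group of mean one is unchanged, and a singleton becomes $1$.

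If an eigenvalue $\lambda$ is grouped with $m$ eigenvalues that are at most $1/b$, it becomes at least
$$\frac{(m+1)\lambda}{\lambda+m/b}\ge\frac12\min(m,b\lambda).\tag{5}$$

A *$b$-cell* is a pair of eigenvalues $(2-\epsilon,\epsilon)$ with $0<\epsilon\le1/b$. For an integer $b\ge16$, two layers turn $2b$ such cells into one $(b^2/4)$-cell:

1. Group one large entry with the small entries of $b$ cells, keeping one other cell intact. By (5), this creates an eigenvalue at least $b/2$.
2. Group that eigenvalue with the small entry of the intact cell. The resulting pair has mean one and smaller entry at most $4/b^2$.

Throughout, cells awaiting use form their own groups, and discarded eigenvalues are singletons.

*Preparation.* Let $N$ be a power of two with $\alpha d/100<N\le\alpha d/50$. Let $A$ be a matrix whose spectrum consists of three parts:

- $N$ cells $(31/16,1/16)$;
- one *seed* eigenvalue $1$;
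- a *reserve* of $d-2N-1$ eigenvalues with mean one and $-\frac1d\sum\log\lambda_i=h-\alpha/4$.

Take the reserve proportional to $e^{\rho z}$ in its own dimension. Lemma A.1(c) gives $\rho=O(1)$, so $\kappa(A)=O(1)$. The cells contribute $\frac Nd\log\frac{256}{31}\le\alpha/8$ to the gap. Thus $\phi(A)\le h-\alpha/8$, and Theorem 1 gives $L(G,A)=O(1)$. In the next two stages, the reserve forms one group and does not change.

*Making small eigenvalues.* Define
$$b_j=4^{1+2^j},\qquad N_0=N,\qquad N_{j+1}=N_j/(4b_j),$$
so that $b_0=16$ and $b_{j+1}=b_j^2/4$. Let $J$ be the first index with $N_J\le8$. Then $1\le J\le\log_2\log d+2$, and $N_j$ is a power of two at least $16$ for every $j<J$.

For $j=0,\dots,J-2$, convert half of the $N_j$ available $b_j$-cells, in parallel, into $N_{j+1}$ new $b_{j+1}$-cells. After at most $2J$ layers, at least $N_j/2$ unused $b_j$-cells remain for every $j<J$.

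*Growing the seed.* Initially the seed is $1\ge N_J/8$. For $j=J-1,\dots,0$, apply (5) to it twice, each time using the small entries of $N_j/4$ unused $b_j$-cells. Suppose the seed starts at or above $N_{j+1}/8=N_j/(32b_j)$. It is then at least $N_j/64$ after the first layer, and at least $N_j/8$ after the second. After $2J$ layers it is at least $N/8$.

In the last layer, make every eigenvalue outside the reserve and the seed's group a singleton. The seed's group contains $N/4$ eigenvalues equal to $1/16$. The incoming seed is at most $N/4+1$, since it comes from a normalized group of that size. So the group mean lies in $[1/16,2]$, and the seed's companions end in $[1/32,1]$.

The resulting nonincreasing log-spectrum $q$ therefore has $q_1=\log d+O(1)$ and $q_i=O(1)$ for $i>1$. The eigenvalues outside the reserve have mean one, so they contribute nonnegatively to the gap. Hence $h-\alpha/4\le\phi(q)\le h$.

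*Reaching the optimal share.* Put $\nu=1-e^{-h+\alpha/2}$, which is bounded away from $0$ and $1$. Let $p$ be the log-spectrum with one eigenvalue $\nu d$ and all others equal to $(1-\nu)d/(d-1)$. Then
$$\phi(p)=h-\alpha/2+o(1),\qquad s(p)=\nu-o(1),\qquad\operatorname{osc}(q-p)=O(1).$$
Lemma A.5 gives $L(q,p)=O(1)$. The final share is $\nu\ge1-\mathcal I(G)-\alpha$, and the total depth is at most $4J+O(1)$. ∎

### A.6 Spare neurons and proof of Theorem 4

**Lemma A.6.** *Let $r<d$ and $\operatorname{tr}G=d$. Let $\Pi\succeq0$ have trace $1$ and rank at most $d-r$. If $r/d<\theta<1$ and $\theta d-r\le\theta\lambda_{\min}(G)$, then*
$$G\to\theta G+(1-\theta)d\,\Pi.$$

**Proof.** The matrix $S=\theta G-(\theta d-r)\Pi$ is positive semidefinite with trace $r$. By Schur–Horn, there are unit vectors with
$$S=\sum_{i=1}^ru_iu_i^\top,\qquad(d-r)\Pi=\sum_{j=1}^{d-r}v_jv_j^\top.$$
The batch with rows $u_i/\sqrt\theta$ and $v_j\sqrt{(\theta d-r)/(\theta(d-r))}$ has Gram matrix $G$. After normalization, its Gram matrix is $S+(d-r)\Pi$, as required. ∎

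Fix $L$, and take $\theta>r/d$ so close to $r/d$ that $\theta d-r\le\theta^L\lambda_{\min}(G)$. The $j$-th iterate of Lemma A.6 dominates $\theta^jG$, so the lemma can be applied $L$ times. Thus $L$ layers reach every matrix
$$\theta^LG+(1-\theta)d\sum_{t=0}^{L-1}\theta^t\Pi_t,\tag{6}$$
where each $\Pi_t\succeq0$ has trace $1$ and rank at most $d-r$.

**Proof of (ii) and of sharpness in (i).** The lower bound in (ii) follows by iterating the inequality in (i). For the upper bound, let every $\Pi_t$ be the projection onto one fixed top eigenvector of $G$. In (6), the other $r-1$ eigenvalues are multiplied by $\theta^L$, and the top eigenvalue stays at most $d$. The resulting isometry is at most
$$\theta^{L(1-1/r)}\Big(\frac d{\lambda_{\max}(G)}\Big)^{1/r}\mathcal I(G).$$
Let $\theta\downarrow r/d$. Since $\lambda_{\max}(G)\ge d/r$, this proves (ii). Taking $L=1$ and inputs with $\lambda_{\max}(G)\to d$ shows that the factor in (i) is best possible. ∎

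**Proof of (iii).** Let $L$ be the least integer with
$$(d/r)^L>\max\{\lambda_{\max}(H^{-1}G),\ d/(d-r)\}.$$
For $\theta$ close to $r/d$, the matrix $S=H-\theta^LG$ is positive definite, with trace $d(1-\theta^L)>r$.

Consider the weights $(1-\theta)d\,\theta^t/(d-r)$ for $0\le t<L$, each repeated $d-r$ times. They sum to $\operatorname{tr}S$, and each is at most $1$. For $j\le r$, the $j$ largest eigenvalues of $S$ sum to at least $j\operatorname{tr}S/r\ge j$. So the spectrum of $S$ majorizes the weights.

By Schur–Horn, $S$ is a sum of rank-one projections with these weights. Let $\Pi_t$ be the average of the $d-r$ projections with index $t$. Then (6) equals $H$. ∎
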